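# Lossless Splitting: How Many Helpers Are Needed in the Multiserver-job Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced Splitting, due to Anselmi and Doncel, dedicates a fixed pool of servers to each class of multiserver jobs and shares the remaining servers, called helpers. We ask how few helpers allow such a partition to lose no throughput at all against an unconstrained preemptive scheduler. Classes are identified with their server needs, which are at least two in number and normalized to have greatest common divisor one. The partition may depend on the job mix. We prove that $\Delta(\Delta-1)$ helpers always suffice, where $\Delta$ is the largest need, whatever the number of servers, the number of classes and the mix. This is sharp for every $\Delta\ge2$. For given needs, the worst-case number of helpers is within a factor $O(\log\Delta)$ of their largest pairwise least common multiple. For the needs $1,2,4,\dots,\Delta$ it is exactly $2\Delta-2$. For a fixed generic mix, the upper limit of the number of helpers as the system grows is the Frobenius number of the needs plus their sum. This holds up to a factor polylogarithmic in the number of classes, and exactly if there are two classes or if some class needs one server. Finally, for Poisson arrivals and service times with finite third moments, we give a nonpreemptive, size-oblivious helper policy that makes Balanced Splitting throughput optimal on these partitions. Its mean queue length obeys a Kingman-type bound whose constant does not depend on the number of servers.

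**Index Terms.** Multiserver jobs, throughput optimality, limited flexibility, knapsack polytope, Frobenius number.

## 1 Introduction

A multiserver job holds a prescribed number of servers, its *server need*, from start to completion. Such jobs are the norm in computing clusters. A scheduler that wants to sustain the highest possible arrival rate must alternate between several packings of jobs onto servers, in proportions dictated by the job mix.

Alternating is costly. Servers must be emptied before they are regrouped, and jobs of different classes get in each other's way. It is therefore useful to know how much of a cluster has to take part in it.

### 1.1 Flexible servers and positioning

The standard throughput-optimal policies may assign any server to any class; see Section 2. Static partitions lie at the other extreme. They isolate the classes, but they generally waste capacity, because each pool holds an integer number of jobs. This paper measures the least flexibility that removes the waste.

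### 1.2 Balanced Splitting

Anselmi and Doncel [1] propose a design between these extremes. Class $i$ owns a pool $\mathcal A_i$, and jobs that find their pool full overflow to a shared set $\mathcal H$ of *helpers*, run by an auxiliary policy $\pi$. They study many-server limits in which the fraction of jobs served by helpers vanishes. They want $\mathcal H$ to be small, and they leave open whether their policy is throughput optimal in a system of finite size.

With their rounding rule it need not be, for any $\pi$, even when all needs and the number of servers are powers of two (Section 6).

### 1.3 Main contribution

We keep the architecture and ask about the partition:

> *How many helpers are needed for Balanced Splitting to sustain the same arrival rates as a fully flexible system?*

Consider $C\ge2$ classes with distinct needs, whose greatest common divisor is one and whose maximum is $\Delta$. The partition may depend on the job mix.

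Theorem 1 shows that the worst-case answer is exactly $\Delta(\Delta-1)$. It also gives the answer for every set of needs up to a factor $O(\log\Delta)$, and exactly when each need divides the next. Theorem 2 shows that for a fixed generic mix and many servers, the Frobenius number of the needs governs the answer. Theorem 3 attains the full capacity without preemption, for Poisson arrivals and service times with finite third moments.

The key step concerns the knapsack polytope. With more than $\Delta(\Delta-1)$ servers, every mixture of packings is dominated by a mixture whose packings *all contain a job of one common class*. The servers of that job can be dedicated, and the argument repeats.

## 2 Related work review

- **Throughput-optimal policies.** MaxWeight [2] is preemptive, while Randomized Timers [3] is not. ServerFilling [4] is preemptive and requires powers of two. The policy of [5] is preemptive and size-aware. None of these works limits the number of servers that change class.
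- **Precomputed mixtures.** Markovian Service Rate policies [6] move among a few packings chosen offline, and are analyzed for exponential service times. Our helper policy borrows this idea, along with that of frames that grow with the backlog [7].
- **Limited flexibility.** That a little sharing yields most of the benefit of pooling is a familiar theme [8]. Here the goal is all of the throughput, and the obstacle is arithmetic.

### 2.1 Knapsack structure

The closest result we know is the balancing lemma of Govzmann, Mnich and Omlor for identical machines; see [9, Lemma 2]. It preassigns jobs to all machines and leaves a residual load of at most $2C\Delta^2$. Reading machines as time slices gives a bound of order $C\Delta^2$ for our problem, which can be cubic in $\Delta$. Theorem 1 removes the factor $C$ and finds the exact constant.

Quadratic thresholds are classical for one optimal packing [10] and for an indecomposable exchange between two packings [11]. Our exchange step follows that tradition, but we must control all packings of a mixture at once. Theorem 2 builds on Kannan's view of the Frobenius number as a covering radius [12]. Its fixed-point argument was suggested by the topology of the complex of maximal lattice-free simplices [13].

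## 3 Framework

### 3.1 Multiserver-job queueing model

We use the model of [1]. There are $k$ unit-speed servers, and jobs arrive according to a Poisson process of rate $\lambda$. Independently of everything else, a job has class $i\in\{1,\dots,C\}$ with probability $\alpha_i>0$. It then needs $n_i$ servers for a time distributed as $D_i>0$, with finite mean $d_i$.

We call $(\alpha_i,D_i)_i$ the *workload* and set
$$a_i=\alpha_id_i,\qquad \varrho_i=n_ia_i,\qquad \varrho=\sum_i\varrho_i .$$
We assume throughout that
$$C\ge2,\qquad n_1<\dots<n_C=\Delta\le k,\qquad \gcd(n_1,\dots,n_C)=1 .$$
Jobs with equal needs thus form one class. The gcd condition is a choice of units: if all needs are multiples of $f$, use $\lfloor k/f\rfloor$ blocks of $f$ servers.

The system starts empty. Let $Q_i(t)$ be the number of class-$i$ jobs present but not in service, and let
$$\bar Q=\limsup_{t\to\infty}\frac1t\int_0^t\sum_i\mathbb E\,Q_i(u)\,du .$$
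A policy is *stable* if $\bar Q<\infty$.

### 3.2 Partitioning the set of servers

Write $\mathbb N=\{0,1,\dots\}$. A *packing* of $m$ servers is a vector $x\in\mathbb N^C$ with $n\cdot x\le m$. Let $P_m$ be the convex hull of these packings, and $P_m^=$ the convex hull of those with $n\cdot x=m$. The polytope $P_m$ is down-closed in $\mathbb R_+^C$.

A *split* is a vector $s\in\mathbb N^C$ with $h:=k-n\cdot s\ge0$. It gives $n_is_i$ servers to $\mathcal A_i$ and leaves $h$ helpers. Its *capacity* is
$$\lambda_s=\max\{\lambda:(\lambda a-s)^+\in P_h\}.$$
The split $s=0$ is the fully flexible system. We write $\lambda^*=\lambda_0$ and $y=\lambda^*a$. Since $s+P_h\subseteq P_k$, we have $\lambda_s\le\lambda^*\le k/\varrho$.

**Definition 1.** A split is *lossless* if $\lambda_s=\lambda^*$, that is, if $(y-s)^+\in P_h$.

### 3.3 A cyclic helper policy

Under BS-$\pi$ [1], an arriving job starts in its pool if there is room, and otherwise joins the helper queue. When a job leaves $\mathcal A_i$, the oldest waiting class-$i$ job replaces it.

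For $h\ge1$, use Carathéodory's theorem to write
$$z:=(\lambda_sa-s)^+=\sum_{j=1}^Jp_jx^j,\qquad J\le C+1,$$
as a convex combination of packings $x^j$ of $h$ servers.

**Definition 2.** The helper policy CYC repeats the following cycle.

1. Set $T=1+\max_i d_iQ_i/(2h)$, using the current queue lengths.
2. For $j=1,\dots,J$, open a window of length $p_jT$ in which the helpers form $x^j_i$ slots for each class $i$. A free slot takes the oldest waiting job of its class. After each window, *drain*: admit nothing until all helpers are idle.

**Remark 1.** CYC is nonpreemptive and size-oblivious. It uses neither $\lambda$ nor the state of the pools, so it is an admissible $\pi$ in the sense of [1]. If $h=0$, BS-CYC simply runs the pools.

### 3.4 Problem statement

Let $h_k^*$ be the least number of helpers in a lossless split. Let $H(n)$ be the supremum of $h_k^*$ over all $k$ and all workloads with needs $n$.

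**Problem 1.** Determine $H(n)$, and the behavior of $h_k^*$ as $k\to\infty$ for a fixed workload.

## 4 Main results

The answers involve three quantities. The first two are
$$\Sigma=\sum_in_i,\qquad L=\max_{i\ne j}\operatorname{lcm}(n_i,n_j).$$
The third, $G$, is the largest integer that is not of the form $n\cdot x$ with integers $x_i\ge1$. It equals $\Sigma$ plus the Frobenius number of $n$. In particular, $G=n_1n_2$ if $C=2$, and $G=\Sigma-1$ if $n_1=1$.

### 4.1 Preliminaries

We use two published results.

**Lemma 1** (Li and Goldberg [14]). *In a first-come first-served M/GI/$s$ queue with load $\rho<1$ and $\mathbb E D^3<\infty$, the stationary mean number of waiting jobs is at most $c/(1-\rho)$. The constant $c$ depends only on $\mathbb E D^3/(\mathbb E D)^3$.*

For a full-rank lattice $\Lambda$ and a convex body $K$ in $\mathbb R^q$, let $\mu(\Lambda,K)$ be the least $r$ with $\Lambda+rK=\mathbb R^q$.

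**Lemma 2** (Reis and Rothvoss [15]). *There is an absolute constant $c_0$ such that $\mu(\Lambda,K)\le c_0\ln^3(2q)\,\mu(\Lambda,K-K)$.*

### 4.2 Stability

The following standard fact justifies the word capacity.

**Proposition 1.** *If some policy that respects the split $s$ is stable, even a preemptive and size-aware one, then $\lambda\le\lambda_s$.*

We call a policy *throughput optimal* if it is stable for all $\lambda<\lambda^*$. When $\lambda^*=k/\varrho$, this is the notion used in [1].

### 4.3 Any number of servers

**Theorem 1.** *For every vector of needs $n$,*
$$\max\{L,\ \Sigma-1\}\ \le\ H(n)\ \le\ \min\{\Delta(\Delta-1),\ L\ln(C\Delta)\}.$$
*If $\Delta-1$ is one of the needs, then $H(n)=\Delta(\Delta-1)$. If each need divides the next, then $H(n)=\Sigma-1$.*

The proof shows that a greedy procedure meets these upper bounds. Start from $s=0$, and keep increasing coordinates of $s$ by one as long as the split can stay lossless.

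### 4.4 Many-server regime

**Theorem 2.** *Fix the needs and the workload.*

*(i) If $k\varrho_i/\varrho\ge G$ for all $i$, then $\lambda^*=k/\varrho$ and $h_k^*\le G$.*

*(ii) Suppose that $\varrho_1,\dots,\varrho_C$ are linearly independent over $\mathbb Q$. Then*
$$\max\Big\{\Sigma-1,\ \frac{G}{c_0\ln^3(2C)}\Big\}\le\limsup_{k\to\infty}h_k^*\le G,$$
*and the upper limit equals $G$ if $C=2$ or $n_1=1$.*

The hypothesis of (ii) holds for almost every vector $(\varrho_i)_i$.

### 4.5 Delay

**Theorem 3.** *Assume $\mathbb E D_i^3<\infty$ for all $i$.*

*(i) On any split $s$, BS-CYC is stable for every $\lambda<\lambda_s$.*

*(ii) On any lossless split with $h\le\Delta(\Delta-1)$, BS-CYC is throughput optimal and*
$$\bar Q\le\frac{c}{1-\lambda/\lambda^*}\qquad\text{for all }\lambda<\lambda^*.$$
*The constant $c$ depends on the needs and the workload, but not on $k$ or $\lambda$.*

In case (ii), the mean waiting time $\bar Q/\lambda$ is at most $c/\lambda+c/(\lambda^*-\lambda)$.

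## 5 Proofs of the main results

We first establish the structural fact behind Theorem 1. Theorem 2 rests on a fixed-point argument and on equidistribution. For Theorem 3, we use a drift bound near capacity and a comparison with M/GI/$s$ queues elsewhere.

### 5.1 Connection with the knapsack polytope

A multiset of positive integers is *free modulo $b$* if no nonempty sub-multiset has a sum divisible by $b$. By the pigeonhole principle on partial sums, it has at most $b-1$ elements. We also need the classical cross-number bound [16], whose short proof we recall.

**Lemma 3.** *If $u_1,\dots,u_r$ are free modulo $b$, then $\sum_ju_j/\operatorname{lcm}(u_j,b)\le\ln b$.*

*Proof.* On the $b$-th roots of unity, $X^{u_j}$ takes $o_j=\operatorname{lcm}(u_j,b)/u_j$ values. Choose successively one such value $\zeta_j$ so that $X^{u_j}-\zeta_j$ vanishes on at least a fraction $1/o_j$ of the roots where no earlier factor vanishes. Then $\prod_j(X^{u_j}-\zeta_j)$ is nonzero at no more than $b\exp(-\sum_j1/o_j)$ roots.

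The average of this polynomial over the roots is the sum of its coefficients with exponent divisible by $b$. By freeness, this sum is the nonzero constant term. Hence $b\exp(-\sum_j1/o_j)\ge1$. ∎

Let $\bar H=\min\{\Delta(\Delta-1),L\ln(C\Delta)\}$. If each need divides the next, include $\Sigma-1$ in this minimum.

Fix an integer $m>\bar H$. For $w\in\mathbb R^C$ with at least one positive coordinate, let $\mathcal F(w)$ be the face of $P_m$ on which $w\cdot x$ is maximal. Let $Z(w)$ be the set of classes that maximize $w_i/n_i$.

**Lemma 4.** *The face $\mathcal F(w)$ contains a packing $x$ with $x_i\ge1$ for every $i\in Z(w)$.*

*Proof.* Write $Z=Z(w)$. Let $g$ be the gcd of the needs in $Z$, and $b$ the largest of them.

Take any packing in $\mathcal F(w)$. View it as a multiset of items of total size $m$, where a class-$i$ job has size $n_i$ and value $w_i$, and an idle server has size $1$ and value $0$. Jobs from $Z$ have the highest value per unit of size. We build three multisets.

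- From this packing, remove nonempty sub-multisets of total size divisible by $g$ while possible. The remainder $S_1$ is free modulo $g$, and its size is congruent to $m$ modulo $g$.
- $S_2$ has one job of each class in $Z$, except the class of need $b$.
- $S_3$ is a multiset of jobs from $Z$, with as few elements as possible, such that the total size $\sigma$ of $S_1,S_2,S_3$ is congruent to $m$ modulo $b$.

The multiset $S_3$ exists because the needs in $Z$ generate all multiples of $g$ modulo $b$. By minimality, it is free modulo $b$.

Suppose that $\sigma\le\bar H$. Then $\sigma<m$, and a positive number of jobs of need $b$ completes $S_1,S_2,S_3$ to total size $m$. The new packing keeps $S_1$ and fills all other servers at the highest value per server. It therefore lies in $\mathcal F(w)$, and it contains every class of $Z$. It remains to bound $\sigma$ in three ways.

*First bound.* Put $q=b/g$ and $r=|S_2|$. Sums of at most one need from $Z$ occupy $r+1$ residues modulo $b$. Each additional summand reaches at least one new residue, until all $q$ multiples of $g$ are reached. Hence $|S_3|\le q-r$.

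Thus $S_2$ and $S_3$ together have at most $q$ jobs, each of need at most $b-g$. Since $|S_1|\le g-1$,
$$\sigma\le(g-1)\Delta+b\Big(\frac bg-1\Big)\le\Delta\Big(g+\frac\Delta g-2\Big)\le\Delta(\Delta-1).$$

*Second bound.* The multiset union $S_1\cup S_3$ is free modulo $b$. Indeed, if a sub-multiset has size divisible by $b$, then its part in $S_1$ has size divisible by $g$ and is empty. Its part in $S_3$ is then empty too.

Every item size $u$ satisfies $\operatorname{lcm}(u,b)\le L$. By Lemma 3, $S_1\cup S_3$ has size at most $L\ln b$.

Next, $1/\Delta\ge1/L$ and $1/n_i-1/n_{i+1}\ge1/\operatorname{lcm}(n_i,n_{i+1})\ge1/L$. So the $j$-th largest need is at most $L/j$, and $S_2$ has size at most $\sum_{j=2}^CL/j\le L\ln C$. Hence $\sigma\le L\ln(C\Delta)$.

*Third bound.* Suppose each need divides the next. No item of $S_1\cup S_3$ has size divisible by $b$, so all their sizes divide $b$. Add them in decreasing order. Each partial sum is a multiple of the next size, so the sums cannot jump over $b$. By freeness they cannot equal $b$ either. Thus $S_1\cup S_3$ has size at most $b-1$, and $\sigma\le\Sigma-1$. ∎

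We now pass from one packing to a whole face. Let $e_i$ be the $i$-th unit vector.

**Proposition 2.** *If $m>\bar H$ and $u\in P_m$, then $(u-e_i)^+\in P_{m-n_i}$ for some class $i$.*

*Proof.* We first show that, for every $w$ with a positive coordinate,
$$\mathcal F(w)\subseteq\bigcup_{i\in Z(w)}\big(e_i+P_{m-n_i}\big).\tag{1}$$
We use induction on the dimension of $\mathcal F(w)$. The packing $x$ of Lemma 4 lies in *all* the sets on the right, which settles dimension zero.

Let $v\ne x$ be a point of $\mathcal F(w)$. The ray from $x$ through $v$ leaves $\mathcal F(w)$ at a point $v'$ of a proper face. That face is the set of maximizers over $\mathcal F(w)$ of some vector $w'$. For small $\epsilon>0$ it equals $\mathcal F(w+\epsilon w')$, the vector $w+\epsilon w'$ has a positive coordinate, and $Z(w+\epsilon w')\subseteq Z(w)$.

By induction, $v'\in e_i+P_{m-n_i}$ for some $i\in Z(w)$. This convex set also contains $x$, so it contains $v$. This proves (1).

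Now increase the first coordinate of $u$ as far as possible within $P_m$. At the resulting point $v\ge u$, some defining inequality of $P_m$ is tight and has a normal $w$ with $w_1>0$. So $v\in\mathcal F(w)$, and (1) gives $v-e_i\in P_{m-n_i}$ for some $i$. Since $(u-e_i)^+\le v-e_i$, down-closedness completes the proof. ∎

The lower bounds use the following observation.

**Property 1.** *If $n\cdot u=k$ and $(u-s)^+\in P_h$, where $h=k-n\cdot s$, then $u\in s+P_h^=$.*

Indeed, $h\ge n\cdot(u-s)^+\ge n\cdot(u-s)=h$. So $u\ge s$, and every packing in a convex representation of $u-s$ fills the $h$ servers.

### 5.2 Proof of Proposition 1

Let $B_i(t)$ be the number of class-$i$ jobs in service. The vector $B(t)$ stays in the closed convex set $\{u\ge0:(u-s)^+\in P_h\}$.

By stability, $\sum_i\mathbb EQ_i(t)$ is bounded along some sequence $t\to\infty$. For every $x>0$, the unfinished service time at $t$ is at most
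$$x\Big(k+\sum_iQ_i(t)\Big)+\sum_{\text{jobs arrived by }t}(D-x)^+ .$$
Since $x$ is arbitrary, its mean is $o(t)$ along the sequence. Hence $t^{-1}\mathbb E\int_0^tB\to\lambda a$, and $\lambda a$ belongs to the same set. ∎

### 5.3 Proof of Theorem 1

The split $s=0$ is lossless. Suppose $s$ is lossless and $h>\bar H$. Apply Proposition 2 with $m=h$ and $u=(y-s)^+$. Since $(u-e_i)^+=(y-s-e_i)^+$, some split $s+e_i$ is lossless. Iterating gives $H(n)\le\bar H$.

The bound $H(n)\ge\Sigma-1$ follows from Theorem 2(ii), whose proof does not use Theorem 1.

To prove $H(n)\ge L$, let $L=\operatorname{lcm}(n_i,n_j)$ with $i\ne j$, and take $k=L$. The only packings that fill $k$ servers with classes $i$ and $j$ are $(L/n_i)e_i$ and $(L/n_j)e_j$. Let $y^0$ be their midpoint.

If $(y^0-s)^+\in P_h$, then by Property 1, $y^0$ is a mixture of full packings $x\ge s$. These use only classes $i$ and $j$, so both packings above occur. This forces $s=0$.

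Hence the finitely many closed sets $\{u:(u-s)^+\in P_{k-n\cdot s}\}$ with $s\ne0$ all miss $y^0$. The point $y$ depends continuously on $a\in\mathbb R_+^C\setminus\{0\}$, and equals $y^0$ when $a=y^0$. So for a strictly positive $a$ close to $y^0$, only $s=0$ is lossless, and $h_k^*=L$.

If $\Delta-1$ is a need, then $L=\Delta(\Delta-1)$. If each need divides the next, then $\bar H\le\Sigma-1$. The two exact values follow. ∎

### 5.4 Proof of Theorem 2

Let $K=\{u\ge0:n\cdot u=1\}$ and $\gamma=a/\varrho\in K$.

*Part (i).* Put $G'=G+\frac12$. For $v\in\mathbb R^C$ with $n\cdot v=k-G'$, define the finite set
$$X(v)=\{x\in\mathbb Z^C:\ n\cdot x=k,\ x_i>v_i\text{ for all }i\}.$$
It is nonempty. Indeed, the integer $k-n\cdot\lfloor v\rfloor$ exceeds $G$, so it equals $n\cdot x'$ with integers $x_i'\ge1$, and $\lfloor v\rfloor+x'\in X(v)$.

Let $\phi(v)$ be the average of the integer points $x$ with $n\cdot x=k$, weighted by $\min_i(x_i-v_i)^+$. The weights are continuous in $v$, locally only finitely many are nonzero, and they are positive exactly on $X(v)$. So $\phi$ is continuous and $\phi(v)-v\in G'K$.

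The map
$$u\mapsto\phi(k\gamma-u)-(k\gamma-u)$$
therefore sends $G'K$ continuously to itself. By Brouwer's theorem it has a fixed point $u$. For $v=k\gamma-u$ we get $k\gamma=\phi(v)\in\operatorname{conv}X(v)$.

Take $s=\lceil v\rceil$ and $h=k-n\cdot s$. Then $k\gamma\in s+P_h^=$. Also $h\le G'$, so $h\le G$. Finally,
$$n_i(k\gamma_i-s_i)\le h\le G\le k\varrho_i/\varrho=n_ik\gamma_i,$$
so $s\ge0$. Thus $s$ is a split with $\lambda_s\ge k/\varrho$, which proves (i).

*Part (ii).* Let $h_\infty=\limsup_kh_k^*$, which is at most $G$. By (i) and Property 1, for all large $k$ the point $k\gamma$ lies in the closed, $\mathbb Z^C$-periodic set
$$U=\bigcup_{m\le h_\infty}\big(\mathbb Z^C+P_m^=\big).$$
Suppose $p\in\mathbb Z^C$ and $p\cdot\gamma=j\in\mathbb Z$. Then $(p-jn)\cdot\gamma=0$, so $p=jn$ by linear independence. By Kronecker's theorem, every tail of the sequence $k\gamma$ is therefore dense modulo $\mathbb Z^C$ in $\{u:n\cdot u\in\mathbb Z\}$. Hence
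$$U\supseteq\{u:n\cdot u\in\mathbb Z\}.\tag{2}$$

Apply (2) to $u=(1-1/\Sigma)\mathbf 1$. If $u\in s+P_m^=$ with $s\in\mathbb Z^C$, then $s\le0$, so $m\ge n\cdot u=\Sigma-1$. This gives $h_\infty\ge\Sigma-1$, which equals $G$ when $n_1=1$.

If $C=2$ and $m<n_1n_2$, then $P_m^=$ has at most one point. So (2) forces $h_\infty\ge n_1n_2=G$.

For the general bound, let $\Lambda=\{x\in\mathbb Z^C:n\cdot x=0\}$, and regard $K$, after translation, as a body in the span of $\Lambda$. By (2), every $u$ in this span lies in some $s+P_m^=$ with $m\le h_\infty$. Any integer point $x$ of that set belongs to $\Lambda$, and $u-x\in m(K-K)$. Thus $\mu(\Lambda,K-K)\le h_\infty$.

On the other hand, for $r<G$ the set $rK+\frac{G-r}{\Sigma}\mathbf 1$ consists of strictly positive vectors with $n\cdot u=G$. By the definition of $G$, it misses the integer points of that hyperplane, which form a coset of $\Lambda$. Hence $\mu(\Lambda,K)\ge G$, and Lemma 2 completes the proof. ∎

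### 5.5 Proof of Theorem 3

The main estimate is the following.

**Proposition 3.** *Assume $\mathbb ED_i^3<\infty$ for all $i$. Let $h\ge1$, $\lambda<\lambda_s$ and*
$$\delta=\min\Big\{\frac1{3C},\ \min_i(\lambda_s-\lambda)a_i\Big\}.$$
*Under BS-CYC, $\bar Q\le ck/\delta$, where $c$ depends only on $h$, the needs and the workload.*

*Proof.* Constants $c$ have the stated dependence and may change from line to line.

*Step 1: notation.* The policy is size-oblivious, so we may draw each service time when the job starts. Simultaneous starts are taken one at a time.

Let $R_i(u)$ be the total remaining service time of the class-$i$ jobs in service. Put $R=\sum_iR_i$ and $V_i=d_iQ_i+R_i$. If $A_i$ counts class-$i$ arrivals, then
$$V_i(u)=\int_0^u(\lambda a_i-B_i)+M_i(u),\tag{3}$$
where $M_i$ is the martingale
$$M_i(u)=d_i\big(A_i(u)-\lambda\alpha_iu\big)+\sum_{\text{class-}i\text{ starts by }u}(D-d_i).$$

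Cycle $m=0,1,\dots$ runs from $\tau_m$ to $\tau_{m+1}$. Its length is $\ell_m=T_m+F_m$, where $F_m$ is the total drain time. The state at $\tau_m$ is taken just before the first admissions of the cycle, and $\mathbb E_m$ conditions on the history up to then. Let $M_m^*$ be the supremum of $|M_i(u)-M_i(\tau_m)|$ over the cycle and over $i$.

Fix a horizon $t>0$. Let $N\le t+1$ be the number of cycles that begin before $t$, and let $\tau=\tau_N\ge t$. For $m<N$, both $T_m-1$ and $V_i(\tau_m)$ are at most a constant times the sum of $1+D$ over the arrivals in $[0,t]$. With the bounds below, this makes all our expectations finite.

*Step 2: moment bounds.* We claim that there is a number $\beta$ with $h\le\beta\le ck$ such that, for $\varepsilon_m=(\sup_{\text{cycle }m}R-\beta)^+$,
$$\mathbb E_mF_m^2\le c,\qquad\mathbb E_m(M_m^*)^2\le ckT_m,\qquad\mathbb E\sum_{m<N}\varepsilon_m^2\le ck\,\mathbb E\tau.\tag{4}$$

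Jobs started on a set of $r$ servers during an interval of length $\ell$ satisfy
$$\sum(D\wedge1)\le r(\ell+1).\tag{5}$$
By Wald's identity, the expected number of such starts between two stopping times is at most $cr\,\mathbb E[\ell+1]$. The same holds conditionally on the past.

Condition on the start of a window. Its closing time is then known. On average, at most $c$ jobs are admitted by the helpers between $l$ and $l+1$ time units before it closes. Each of them outlasts the window by at most $(D-l)^+$. The squared drain time thus has mean at most
$$c\sum_{l\ge0}\sum_i\mathbb E\big((D_i-l)^+\big)^2,$$
which is finite by the third-moment assumption. As there are at most $C+1$ windows, the first bound in (4) follows.

The second bound follows from Doob's inequality, the bound on starts, $\lambda\le k/\varrho$ and $\mathbb E_m\ell_m\le cT_m$.

For the third, set
$$f_r(D)=(D+1-r)^+,\qquad\kappa_{i,r}=\frac{\mathbb Ef_r(D_i)}{\mathbb E[D_i\wedge1]},\qquad\beta=2k\sum_{r\ge0}\max_i\kappa_{i,r}.$$
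The series converges and $\kappa_{i,0}\ge1$, so $h\le\beta\le ck$. For integers $j\le l$, a job started in $[j,j+1)$ contributes at most $f_{l-j}(D)$ to $R$ on $[l,l+1)$. Define
$$X_l=\sum\big(f_{l-j}(D)-\kappa_{i,l-j}(D\wedge1)\big).$$
The sum is over the jobs started in the first $N$ cycles and before time $l+1$. Here $i$ is the class of the job and $j$ is the integer part of its start time.

By (5), $R\le X_l+\beta$ on $[l,l+1)\cap[0,\tau]$. Each such interval meets at most two cycles, so $\sum_{m<N}\varepsilon_m^2\le2\sum_lX_l^2$.

The terms of $X_l$ are martingale differences, with conditional second moments at most $c\,\mathbb Ef_{l-j}(D_i)^2$. Moreover, $\sum_r\mathbb Ef_r(D_i)^2<\infty$. Hence $\sum_l\mathbb EX_l^2$ is at most $c$ times the expected number of starts in the first $N$ cycles. That number is at most $ck\,\mathbb E\tau$, which proves (4).

*Step 3: one cycle.* Drop the index $m$ where there is no ambiguity, and put
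$$\xi_i=-\delta T+hF+M_i(\tau_{m+1})-M_i(\tau_m),\qquad Y=\varepsilon+hF+2M^*.$$
We have $\lambda a_i\le s_i+z_i-\delta$ and $z_i\le h$. While $Q_i>0$, the pool $\mathcal A_i$ is full, and so are all class-$i$ slots of an open window.

If $Q_i>0$ throughout the cycle, then $\int B_i\ge s_i\ell+z_iT$ over the cycle. By (3), $V_i(\tau_{m+1})\le V_i(\tau_m)+\xi_i$.

In general, $V_i\le\beta+\varepsilon$ whenever $Q_i=0$, and $\lambda a_i-B_i\le h$ whenever $Q_i>0$. Apply (3) from the last time that $Q_i$ vanished in the cycle, or from $\tau_m$ if it has not vanished. This gives
$$V_i(\tau_{m+1})\le\max\{V_i(\tau_m)+\xi_i,\ \beta+hT+Y\},\tag{6}$$
$$\sup_{\text{cycle}}V_i\le\max\{V_i(\tau_m),\beta\}+hT+Y.\tag{7}$$

*Step 4: drift.* A long cycle caused by one class may inflate the short queue of another. We therefore use a Lyapunov function that ignores comparatively short queues:
$$\Phi(v)=\min_{\theta\ge0}\Big\{\theta^2+\sum_i\big((v_i-4\beta-\theta)^+\big)^2\Big\}.$$
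Write $\Phi_m=\Phi(V(\tau_m))$. Let $\theta=\theta_m$ be the corresponding minimizer, and put $\omega_i=(V_i(\tau_m)-4\beta-\theta)^+$.

Optimality gives $\theta=\sum_i\omega_i$. Hence $V_i(\tau_m)\le4\beta+2\theta$. Also $V_i(\tau_m)\le2hT+\beta+\varepsilon$, by the definitions of $T$ and $\varepsilon$. It follows that
$$\beta+hT\le4\beta+\theta,\qquad T\le ck+\theta,\qquad\theta\le C(2hT+\varepsilon).\tag{8}$$

Use the same $\theta$ as a candidate in $\Phi_{m+1}$. By (6) and (8),
$$\Phi_{m+1}\le\theta^2+\sum_i(\omega_i+\xi_i)^2+CY^2.$$
By (4), $\mathbb E_m\xi_i\le-\delta T+c$ and $\mathbb E_m\xi_i^2\le3\delta^2T^2+ckT$. Therefore
$$\mathbb E_m\Phi_{m+1}-\Phi_m\le-2\delta T\theta+c\theta+3C\delta^2T^2+ckT+c\,\mathbb E_m\varepsilon^2.$$
Since $3C\delta\le1$, (8) gives $3C\delta^2T^2\le\delta T\theta+ckT$. It also gives $\theta\le cT+c\,\mathbb E_m\varepsilon^2$. Thus
$$\mathbb E_m\Phi_{m+1}-\Phi_m\le-\delta T\theta+ckT+c\,\mathbb E_m\varepsilon^2.$$

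The event $\{m<N\}$ is known at $\tau_m$, and $\Phi_0=0$. Summing over $m<N$ and using (4) gives $\delta\,\mathbb E\sum_{m<N}T_m\theta_m\le ck\,\mathbb E\tau$. With (8), we obtain
$$\mathbb E\sum_{m<N}\big(T_m\theta_m+T_m^2\big)\le\frac{ck}\delta\,\mathbb E\tau.\tag{9}$$

*Step 5: time averages.* By (7), the integral of $V_i$ over a cycle is at most
$$\ell(4\beta+2\theta+hT)+\ell^2+Y^2 .$$
We have $\mathbb E_m\ell\le cT$ and $\mathbb E_m\ell^2\le cT^2$. So (4) and (9) give
$$\mathbb E\int_0^tV_i\le\frac{ck}{\delta}\,\mathbb E\tau .$$
Finally,
$$\mathbb E\tau\le t+\Big(\mathbb E\sum_{m<N}\ell_m^2\Big)^{1/2}\le t+\Big(\frac{ck}\delta\,\mathbb E\tau\Big)^{1/2},$$
so $\mathbb E\tau/t\to1$. Since $d_iQ_i\le V_i$, the proposition follows. ∎

Away from capacity we use a comparison.

**Property 2.** *Suppose $s_i\ge1$. Under BS-CYC, each class-$i$ job starts no later than in a first-come first-served $s_i$-server queue fed with all class-$i$ jobs.*

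To see this, note that jobs of one class start in order of arrival in both systems. Suppose the claim holds for all earlier jobs. When a job starts in the comparison queue, fewer than $s_i$ earlier jobs are unfinished there, and hence also under BS-CYC. If the job were still waiting under BS-CYC, then $\mathcal A_i$ would have a free slot, which is impossible.

Part (i) of Theorem 3 now follows from Proposition 3 if $h\ge1$. If $h=0$, it follows from Property 2 and Lemma 1.

For part (ii), put $\epsilon=1-\lambda/\lambda^*$. Since $\lfloor k/n_i\rfloor\ge k/(2n_i)$, the polytope $P_k$ contains all $u\ge0$ with $n\cdot u\le k/2$. So $y_i\ge c_1k$ for all $i$, where $c_1=\min_ia_i/(2\varrho)$. There are two cases.

- Suppose $c_1k\epsilon\le2h$. Then $h\ge1$, $k\le c/\epsilon$ and $\delta\ge\min\{1/(3C),c_1k\epsilon\}$. Proposition 3 gives $\bar Q\le c(k+1/\epsilon)\le c/\epsilon$.
- Suppose $c_1k\epsilon>2h$. Then $s_i\ge y_i-h\ge(1-\epsilon/2)y_i$. Each comparison queue has load at most $(1-\epsilon)/(1-\epsilon/2)\le1-\epsilon/2$. Property 2 and Lemma 1 give $\bar Q\le c/\epsilon$.

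Since $h\le\Delta(\Delta-1)$, the constants depend only on the needs and the workload. ∎

## 6 Comparison on examples

### 6.1 The original rounding rule

Take $k=16$, $n=(1,2,4)$ and $a$ proportional to $(14,11,7)$. Then $ka/\varrho=(\frac72,\frac{11}4,\frac74)$.

The rule of [1] gives $s=(3,2,1)$ and five helpers. Every packing of five servers satisfies $x_2+2x_3\le2$. At load $\rho=\lambda\varrho/k$, stability therefore requires
$$\Big(\tfrac{11}4\rho-2\Big)+2\Big(\tfrac74\rho-1\Big)\le2,\qquad\text{that is,}\qquad\rho\le\tfrac{24}{25}.$$
The split $s=(2,2,1)$ has six helpers and capacity $k/\varrho$, because
$$\big(\tfrac32,\tfrac34,\tfrac34\big)=\tfrac34(0,1,1)+\tfrac14(6,0,0).$$
So no helper policy makes the original partition throughput optimal here, while one more helper is enough.

### 6.2 Some sets of needs

The following values are exact consequences of Theorems 1 and 2. The first row has the needs of both HPC workloads studied in [1].

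| Needs | $H(n)$ | $\limsup_kh_k^*$ for a generic workload |
|---|---|---|
| $1,2,4,\dots,64$ | 126 | 126 |
| $63,64$ | 4032 | 4032 |
| $1,63,64$ | 4032 | 127 |
| $1,2,3,\dots,64$ | 4032 | 2079 |

The logarithm in Theorem 1 cannot be replaced by a constant. Let $p_1,\dots,p_C$ be the first $C$ primes and $b$ their product. Take the needs $b/p_i$, so that $L=b$, and let $k=(C-1)b$.

In every full packing, $x_i$ is a multiple of $p_i$. Consider the $C$ full packings obtained by setting one coordinate of $(p_1,\dots,p_C)$ to zero, and let $a$ be their average. Then $y=a$ and $y_i<p_i$. So every mixture of full packings with mean $y$ includes one with $x_i=0$.

By Property 1, only $s=0$ is lossless. Hence $H(n)\ge(C-1)L$, where $C\sim\ln\Delta/\ln\ln\Delta$.

## 7 Conclusion

When classes are identified with their needs and the mix is known, all but $\Delta(\Delta-1)$ servers can be dedicated permanently at no cost in throughput. No smaller number works in general. With finite third moments, Balanced Splitting attains this capacity without preemption, and its queue-length bound is uniform in the number of servers.

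These results have limits. Rounding costs only a bounded number of servers, so the gain matters mainly near capacity or when needs are large relative to $k$. The split depends on the exact mix, and the constant in Theorem 3 is not meant for numerical use. We also do not know whether the factor $\ln^3(2C)$ in Theorem 2 can be replaced by a constant.
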